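# THE RESPONSE OF AN ARBITRARY POSTERIOR TO ONE WAVELET COEFFICIENT: BAYES FACTOR THRESHOLDS AND POINTWISE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider wavelet coefficients observed with independent errors, and allow an arbitrary, possibly dependent, prior. Suppose that the prior gives probability at least $e^{-K}$ to the true signal, or satisfies a weaker Kullback–Leibler condition. Under a mild regularity assumption on the error density, we bound the change in the whole posterior that occurs when one of $M$ coefficients, chosen at random, falls in a region of probability $\alpha$. In total variation, the mean change is at most an explicit function of $K/(M\alpha)$, plus a remainder that vanishes with $K/M$. The bound is attained asymptotically for Student's $t$ errors and for power-exponential errors of exponent below one. For the other power-exponential errors, it gives the exact order $K/M$ of the critical tail probability. We deduce a lower bound for the thresholds of sparse Bayes factor rules. For the same error families and for Besov balls with $p<\infty$, we then find the exact trade-off between the prior probability of the ball of half the radius and the pointwise $l^u$-risk of the posterior, averaged over the point. For Student's $t$ errors with more than $u$ degrees of freedom, keeping this probability away from zero costs a power of the sample size.

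*Key words and phrases:* Bayes factor, Besov spaces, heavy-tailed errors, lower bounds, multiplicity, pointwise risk, wavelets.

## 1. Introduction

Bayesian wavelet estimators are usually built from priors under which the coefficients are independent, each being zero or a draw from a symmetric density. The posterior median and the Bayes factor estimator are then typically thresholding rules, and the threshold can be computed from the hyperparameters (Abramovich, Sapatinas and Silverman (1998), Vidakovic (1998)).

Abramovich, Angelini and De Canditiis (2007) studied such estimators at a point, for normal errors. Bochkina and Sapatinas (2009) showed that Bayes factor estimators can attain the non-adaptive minimax pointwise rate over Besov balls, for both power-exponential and heavy-tailed errors. Their paper suggests two questions. First, its theory concerns independent priors, while its numerical study uses a hierarchical one. How much lower can the threshold be if the prior is allowed to be dependent? Second, its sufficient conditions for non-adaptive optimality are incompatible with its sufficient conditions for *a-priori* Besov membership. How much probability can any prior give to a Besov ball before the posterior loses pointwise accuracy, and how does the answer depend on the errors?

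On the first question, particular priors are known to correct for multiplicity. Westfall, Johnson and Utts (1997) obtained Bonferroni-like adjustments by fixing the prior probability of the global null hypothesis, and Scott and Berger (2010) studied the correction produced by a hyperprior on the inclusion probability.

On the second question, Li and Zhao (2002) showed that Bayes estimators from fixed Gaussian priors on a Sobolev space miss the pointwise minimax rate. Arbel, Gayraud and Rousseau (2013) found a polynomial loss for a sieve prior. Cai, Low and Zhao (2007) proved that globally rate-optimal estimators lose a logarithmic factor at a point when the global and local rates differ. These three results are for Gaussian noise. Hoffmann, Rousseau and Schmidt-Hieber (2015) gave a lower bound that holds for general priors; it concerns the posterior mass outside a ball on which the posterior already concentrates.

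We answer both questions without restricting the form of the prior. Let $M$ be the number of coefficients under consideration, and suppose that the true signal has prior probability at least $e^{-K}$, with $K/M$ small.

(a) For regular error densities, a typical coefficient whose $p$-value is much larger than $K/M$ has almost no effect on the posterior of *any* quantity. For Student's $t$ errors, and power-exponential errors of exponent below one, we find the largest possible effect exactly as $K\to\infty$.

(b) Take the signal to be zero. An independent prior can make the Bayes factor rule retain $p$-values up to about $K/M$ at most. For the two error families just named, a dependent prior with a sparse posterior can improve this by any factor below $2/(1-\log 2)\approx6.52$, and by no larger factor.

(c) For power-exponential and Student's $t$ errors, and Besov index $p<\infty$, we determine the best averaged pointwise rate of a posterior whose prior gives probability at least $e^{-K}$ to the ball of half the radius. The result covers the whole range from constant $K$ to the value at which the minimax rate is reached.

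Section 2 describes the model and the assumptions. Section 3 contains (a) and (b), and Section 4 contains (c). All proofs are in the Appendix.

## 2. The Model

### 2.1. Wavelet model

Let $\{\psi_{jk}\}$ be an orthonormal basis of $L^2[0,1]$ obtained by periodizing a continuous, compactly supported wavelet. Level $j\ge1$ has $2^j$ elements, and level $0$ has two, one of which is the constant. We use the standard bound

$$\sum_k|\psi_{jk}(t)|\le C2^{j/2}.\tag{2.1}$$

Let $\theta_{jk}$ be the coefficients of $f$, and let $n=2^J$. We observe the $n$ variables

$$X_{jk}=w_{jk}+\xi_{jk},\qquad w_{jk}=\sqrt n\,\theta_{jk},\qquad 0\le j<J,\tag{2.2}$$

where the $\xi_{jk}$ are independent with a known density $\varphi$. This is the wavelet-domain model of Bochkina and Sapatinas (2009), with the same error density at all levels and with discrete and continuous wavelet coefficients identified.

For $1\le p<\infty$, $1\le q\le\infty$ and $r>1/p$, set $s=r-1/p$. The Besov ball is defined through the coefficients:

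$$B(A)=B^r_{p,q}(A)=\Big\{f:\ \big\|\big(2^{j(s+1/2)}\|\theta_{j\cdot}\|_p\big)_{j\ge0}\big\|_q\le A\Big\}.$$

### 2.2. Bayesian model

A prior is any probability measure $\Pi$ for $w\in\mathbb R^n$. Coefficients with $j\ge J$ are estimated by zero. Write $P_w$ for the law of $X$, $P_\Pi=\int P_w\,\Pi(dw)$ for its marginal law, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. The *complexity* of $\Pi$ at a signal $w^0$ is

$$\mathcal K(\Pi)=D(P_{w^0}\|P_\Pi).$$

We have $\mathcal K(\Pi)\le K$ if $\Pi(\{w^0\})\ge e^{-K}$. By convexity of $D$, the same is true if

$$\Pi\{w:\ D(P_{w^0}\|P_w)\le K/2\}\ge e^{-K/2},\tag{2.3}$$

which is a prior mass condition of the kind used by Ghosal, Ghosh and van der Vaart (2000).

When the level is immaterial, we use a single index $i$ for $(j,k)$. The Bayes factor rule retains $X_i$ if $\Pi(w_i\ne0\mid X)>1/2$, and estimates $w_i$ by zero otherwise.

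### 2.3. Assumptions

The general bound needs only the following condition.

(E) The density $\varphi$ is positive, and there are $\gamma\in(0,1]$ and a function $L$ with $\mathbb EL(\xi)^{12/\gamma}<\infty$ such that

$$|\log\varphi(y-z)-\log\varphi(y)|\le L(y)|z|^\gamma\qquad\text{for all }y\in\mathbb R,\ |z|\le1.$$

Condition (E) holds whenever $\log\varphi$ is Lipschitz, and hence for the heavy-tailed family of Bochkina and Sapatinas (2009). It also holds for the two families used in our exact results:

$$\text{power-exponential:}\quad\varphi(x)\propto e^{-|x|^\beta},\quad\beta>0;\tag{2.4}$$

$$\text{Student's }t:\quad\varphi(x)\propto(1+x^2/\rho)^{-(1+\rho)/2},\quad\rho>0.\tag{2.5}$$

For (2.4), take $\gamma=\min(\beta,1)$ and $L(y)=C(1+|y|)^{(\beta-1)_+}$.

We write $S_\tau=\{y:|y|>\tau\}$ and $\alpha(\tau)=\mathbb P(|\xi|>\tau)$. The total variation distance, with values in $[0,1]$, is $\|\cdot\|_{TV}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

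## 3. Response of the Posterior to One Coefficient

### 3.1. A bound for all priors

Fix any $M$ of the indices, for example one resolution level, and label them $1,\dots,M$. Let $X=w^0+\xi$, and let $X^{i,y}$ be the same vector with the error $\xi_i$ replaced by $y$. For a Borel set $S$ with $\mathbb P(\xi_1\in S)>0$, let $\zeta$ be independent of $X$ and have the error distribution conditioned on $S$. The *response* of the posterior to $S$ is

$$\Delta(\Pi,S)=\frac1M\sum_{i=1}^M\mathbb E\big\|\Pi(\cdot\mid X^{i,\zeta})-\Pi(\cdot\mid X)\big\|_{TV}.$$

These are posteriors of the entire vector $w$. A small response therefore means that no posterior probability changes appreciably.

Define

$$H(x)=x+(1-x)\log(1-x),\qquad0\le x\le1.$$

This function is convex and increases from $0$ to $1$. Let $\Psi$ be its inverse, with $\Psi(\omega)=1$ for $\omega\ge1$. Then $\Psi$ is concave, and $\Psi(\omega)\le\sqrt{2\omega}$.

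**Theorem 1.** [upper bound] *Assume* (E). *There is a constant $C$, depending only on $\varphi$, such that the following hold for every $w^0$, $M$, $K>0$ and every prior with $\mathcal K(\Pi)\le K$.*

1. *For every Borel set $S$ with $\alpha=\mathbb P(\xi_1\in S)>0$,*
$$\Delta(\Pi,S)\le\Psi\Big(\frac K{M\alpha}\Big)+C\Big(\frac KM\Big)^{\gamma/12}.$$

2. *If $\varphi$ is also symmetric and log-concave then, for every $\tau>0$,*
$$\frac1M\sum_{i=1}^M\mathbb E\sup_{|y|,|y'|\le\tau}\big\|\Pi(\cdot\mid X^{i,y})-\Pi(\cdot\mid X^{i,y'})\big\|_{TV}\le2\Psi\Big(\frac K{M\alpha(\tau)}\Big)+C\Big(\frac KM\Big)^{\gamma/12}.$$

**Remark 1.** Take $w^0=0$. Every prior that gives the global null hypothesis a fixed positive probability makes a correction of at least Bonferroni order: for a typical coefficient, a $p$-value much larger than $1/M$ leaves the posterior nearly unchanged. The average over $i$ is needed, because a prior may be diffuse on a few preassigned coordinates.

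**Remark 2.** Consider the fully Bayesian model of Bochkina and Sapatinas (2009, Section 6), with the error scale known. The levels are independent, and each has a uniformly distributed inclusion probability. A level of $M$ coefficients vanishes with prior probability $1/(M+1)$, so Theorem 1 applies to it with $w^0=0$ and $K=\log(M+1)$.

### 3.2. Sharpness

**Theorem 2.** [sharpness]

1. *Let $\varphi$ be of the form* (2.5), *or* (2.4) *with $\beta<1$. Suppose that $K\to\infty$, $K/M\to0$ and $K/(M\alpha(\tau))\to\omega\in(0,\infty)$. Then*
$$\sup_\Pi\Delta(\Pi,S_\tau)\to\Psi(\omega),$$
*whether the supremum is over the priors with $\mathcal K(\Pi)\le K$ or over those with $\Pi(\{w^0\})\ge e^{-K}$.*

2. *Let $\varphi$ be of the form* (2.4) *with $\beta\ge1$. For each $\eta>0$ there is $C_\eta$ such that, for all $M$ and all sufficiently large $\tau$, some prior with independent coordinates satisfies*
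$$\mathcal K(\Pi)\le C_\eta M\alpha(\tau)\qquad\text{and}\qquad\Delta(\Pi,S_\tau)\ge1-\eta.$$

Thus the critical tail probability has exact order $K/M$ throughout both families. The priors used in Part 1 are dependent. Apart from an atom at $w^0$, they fix the *number* of coordinates that differ from $w^0$.

### 3.3. Bayes factor thresholds

Let $w^0=0$, and consider a sequence of problems with $K/M\to0$. We call the posterior *sparse* if

$$\frac1M\sum_{i=1}^M\mathbb E\,\Pi(w_i\ne0\mid X)\to0.$$

We say that the Bayes factor rule has *threshold at most $\tau$* if

$$\frac1M\sum_{i=1}^M\mathbb P\Big(\Pi(w_i\ne0\mid X)>\tfrac12\ \Big|\ |X_i|>\tau\Big)\to1.$$

**Corollary 1.** *Assume* (E) *and $K/M\to0$. If $\mathcal K(\Pi)\le K$, the posterior is sparse, and the Bayes factor rule has threshold at most $\tau$, then*

$$\limsup\frac{M\alpha(\tau)}K\le\frac2{1-\log2}.\tag{3.1}$$

*For the errors in Part 1 of Theorem 2, and $K\to\infty$, every smaller positive limit is attained by such priors with $\Pi(\{0\})\ge e^{-K}$.*

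**Remark 3.** For comparison, let the coordinates be independent, the $M$ chosen ones having law $(1-\pi)\delta_0+\pi G$ with $G(\{0\})=0$. Then $\Pi(\{0\})\ge e^{-K}$ forces $\pi\le K/M$. The rule retains $y$ when $\pi(G*\varphi)(y)>(1-\pi)\varphi(y)$, and this region has null probability at most $\pi/(1-\pi)$. For these priors, the left side of (3.1) is therefore at most $1$.

## 4. A-priori Besov Membership and Pointwise Rates

Let $\tilde w$ be either a draw from the posterior or the vector of coordinatewise posterior medians. Set $\tilde f=n^{-1/2}\sum_{j<J,k}\tilde w_{jk}\psi_{jk}$ and

$$R_n^u(\tilde f,t)=\sup_{f\in B(A)}\mathbb E|\tilde f(t)-f(t)|^u,\qquad1\le u<\infty.$$

For a posterior draw the expectation includes the draw, so this is the pointwise $l^u$-risk of the posterior itself.

Put $N=n^{1/(2s+1)}$. When $\mathbb E|\xi|^u<\infty$, the minimax rate for the pointwise error is $N^{-s}$, as in the Gaussian case (Cai (2003)). For $1\le K_n\le N$, define $x_n>0$ and $\delta_n$ by

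$$\alpha(x_n)=\frac{K_n}N\,x_n^{2/(2s+1)},\qquad\delta_n=\Big(\frac{x_n^2}n\Big)^{s/(2s+1)}.\tag{4.1}$$

The first equation has a unique solution, which is bounded below by a constant $x_0>0$. Substituting the tails of (2.4) and (2.5) gives

$$\delta_n\asymp n^{-s/(2s+1)}\times\begin{cases}\{\log(e+N/K_n)\}^{2s/(\beta(2s+1))},&\text{for (2.4)},\\[2pt](N/K_n)^{2s/(\rho(2s+1)+2)},&\text{for (2.5)}.\end{cases}\tag{4.2}$$

Below, $n$ tends to infinity along any sequence of powers of two.

**Theorem 3.** [lower bound] *Let $\varphi$ be of the form* (2.4) *or* (2.5). *Let $1\le p<\infty$, $1\le q\le\infty$, $r>1/p$, $A>0$, $1\le u<\infty$ and $1\le K_n\le N$. Suppose that the priors $\Pi_n$ satisfy*

$$D(P_{\mu_n}\|P_{\Pi_n})\le K_n\quad\text{for some probability measures $\mu_n$ on $B(A/2)$}.\tag{4.3}$$

*Then, for both choices of $\tilde f$,*

$$\liminf_{n\to\infty}\ \delta_n^{-u}\int_0^1R_n^u(\tilde f,t)\,dt>0.$$

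Condition (4.3) holds if $\Pi_n(B(A/2))\ge e^{-K_n}$: take $\mu_n$ to be the prior conditioned on that ball. It also holds if (2.3) is satisfied, with $K=K_n$, at a single function of $B(A/2)$.

**Theorem 4.** [attainment] *Let the errors and parameters be as in Theorem 3, with $\rho>u$ in the case* (2.5). *There are priors with independent coefficients, each a mixture of a point mass at zero and a scaled Student's $t$ distribution, such that $\Pi_n(\{0\})\ge e^{-K_n}$ and, for both choices of $\tilde f$,*

$$\sup_{t\in[0,1]}R_n^u(\tilde f,t)=O(\delta_n^u).$$

These priors depend on $n$, $s$ and $K_n$. They have the form used by Bochkina and Sapatinas (2009), so dependence cannot improve the rate (4.2).

**Remark 4.** Applying Theorem 3 along subsequences shows that a posterior whose averaged risk is $O(N^{-su})$ must have

$$\Pi_n(B(A/2))\le\exp\big(-c\,n^{1/(2s+1)}\big)$$

for some $c>0$ and all large $n$. Theorem 4 with $K_n=N$ shows that the power of $n$ is exact. At the other end, if $\Pi_n(B(A/2))$ stays away from zero, the best rates are

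$$\Big(\frac{(\log n)^{2/\beta}}n\Big)^{s/(2s+1)}\ \text{ for (2.4)},\qquad n^{-s/(2s+1+2/\rho)}\ \text{ for (2.5)}.$$

For Gaussian errors, this logarithm is the one suggested by the trade-off of Cai, Low and Zhao (2007). For Student's $t$ errors the loss is polynomial, although the minimax rate is unchanged.

**Remark 5.** Theorem 3 concerns the average over $t$, and hence the maximum. It makes no claim about one preassigned point, or about the posterior mean. It does not extend to all Bayes factor estimators. To see this, give the coefficients with $2^j\le N$ a joint density supported in $B(A/2)$, and set the others to zero. The Bayes factor rule retains all of the former, so it is a projection estimator and attains the rate $N^{-s}$ when $\mathbb E|\xi|^u<\infty$. Its posterior remains subject to Theorem 3 with $K_n=1$.

## Appendix: Proofs

### A.1. Auxiliary statements

The first lemma uses superadditivity of relative entropy with respect to a product measure, as in Csiszár (1984). We apply it to the law of the data given a posterior draw.

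**Lemma 1.** *Let $D(P_\mu\|P_\Pi)\le K$ and $\kappa=K/M$. Draw $X$ from $P_\mu$, then $w$ from $\Pi(\cdot\mid X)$, and independently draw $I$ uniformly from $\{1,\dots,M\}$. Let $Q$ be the law of $(y,z)=(X_I,w_I)$, and let $\nu$ be the law of $z$. Let $P$ be the law of $(z+\xi,z)$, where $z\sim\nu$ and $\xi\sim\varphi$ are independent. Then $D(Q\|P)\le\kappa$. Moreover, for every event $F$ and every $0<p_0\le P(F)$,*

$$Q(F)\ge p_0\{1-\Psi(\kappa/p_0)\}.\tag{A.1}$$

**Proof.** The joint law of $(X,w)$ and the Bayesian joint law $\Pi(dw)P_w(dx)$ have the same conditional law of $w$ given $X$. Their divergence is therefore $D(P_\mu\|P_\Pi)$. Now apply the chain rule in the other order. Since $P_w$ is a product measure,

$$K\ge\mathbb E\,D\big(\mathcal L(X\mid w)\,\|\,P_w\big)\ge\sum_{i=1}^M\mathbb E\,D\big(\mathcal L(X_i\mid w)\,\|\,\varphi(\cdot-w_i)\big).$$

Divide by $M$. By convexity, conditioning on $w_I$ alone in place of $(I,w)$ can only reduce the right side. This gives $D(Q\|P)\le\kappa$.

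Let $d(a,b)=a\log(a/b)-a+b\ge0$. Restricting to the partition $\{F,F^c\}$ gives $d(Q(F),P(F))\le\kappa$. If $Q(F)\ge p_0$, then (A.1) is trivial. Otherwise, since $d(a,\cdot)$ increases on $[a,\infty)$,

$$\kappa\ge d(Q(F),p_0)=p_0H\big(1-Q(F)/p_0\big),$$

which gives (A.1). ∎

Let $g_\tau=\varphi\,\mathbb I_{S_\tau}/\alpha(\tau)$ be the error density conditioned on $S_\tau$.

**Lemma 2.** *For* (2.5), *and for* (2.4) *with $\beta<1$, we have $\|g_\tau*\varphi-g_\tau\|_1\to0$ as $\tau\to\infty$.*

**Proof.** For fixed $z$, $\varphi(y-z)/\varphi(y)\to1$ as $|y|\to\infty$. Hence $g_\tau(y-z)/g_\tau(y)\to1$ uniformly on $\{|y|>\tau+|z|\}$, and the $g_\tau$-probability of this set tends to one. Thus $\|g_\tau(\cdot-z)-g_\tau\|_1\to0$. Integrate against $\varphi(z)\,dz$ and use dominated convergence. ∎

We also use the following standard fact. If $\varphi$ is log-concave, then $\varphi(y_2-z)/\varphi(y_1-z)$ is nondecreasing in $z$ for $y_2>y_1$. Consequently, for any prior and with the other observations fixed, the posterior of $w_i$ is stochastically nondecreasing in $X_i$.

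### A.2. Proof of Theorem 1

By translation, take $w^0=0$. Put $\kappa=K/M$. We may assume that $\kappa<\alpha$, since otherwise $\Psi(\kappa/\alpha)=1$. Set $\epsilon=\kappa^{1/6}$, and apply Lemma 1 with $\mu$ the point mass at zero. Under $Q$, the variable $y$ has density $\varphi$.

*Step 1: a typical posterior coordinate is small.* Pinsker's inequality gives $\|\varphi-\nu*\varphi\|_1\le\sqrt{2\kappa}$. Choose $t_0>0$ such that the characteristic function $\hat\varphi$ satisfies $|\hat\varphi|\ge1/2$ on $[0,t_0]$. On this interval, $|1-\hat\nu|\le2\sqrt{2\kappa}$. Averaging the real part gives

$$\int\Big(1-\frac{\sin t_0z}{t_0z}\Big)\nu(dz)\le2\sqrt{2\kappa}.$$

The integrand is at least $c\min(1,z^2)$. Therefore

$$v:=\nu(|z|>\epsilon)\le C\kappa^{1/2}\epsilon^{-2}=C\kappa^{1/6}.\tag{A.2}$$

*Step 2: the same coordinate, given $y\in S$.* Define

$$\eta(y)=\sup_{|z|\le\epsilon}|\log\varphi(y-z)-\log\varphi(y)|,\qquad\bar\eta_S=\mathbb E[\eta(\xi_1)\mid\xi_1\in S].$$

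By (E), Hölder's inequality and $\alpha>\kappa$,

$$\bar\eta_S\le\epsilon^\gamma\big(\mathbb EL(\xi_1)^{12/\gamma}/\alpha\big)^{\gamma/12}\le C\kappa^{\gamma/12}.\tag{A.3}$$

The same bound holds for $\bar\eta_{\mathbb R}$.

Let $b=v+\bar\eta_S$ and $F=\{y\in S,\ |z|\le\epsilon\}$. Then

$$P(F)\ge(1-v)\int_S\varphi(y)e^{-\eta(y)}dy\ge\alpha(1-b).$$

If $b<1$, apply (A.1) with $p_0=\alpha(1-b)$. Concavity gives $(1-b)\Psi(\kappa/p_0)\le\Psi(\kappa/\alpha)$, so

$$Q(|z|>\epsilon\mid y\in S)=1-\frac{Q(F)}\alpha\le\Psi(\kappa/\alpha)+b.\tag{A.4}$$

If $b\ge1$, (A.4) is trivial.

*Step 3: the whole posterior.* Fix $i$ and the other observations. Write $\Pi_y=\Pi(\cdot\mid X^{i,y})$ and $a_i(y)=\Pi_y(|w_i|>\epsilon)$. The density of $\Pi_y$ with respect to $\Pi_{y'}$ is proportional to $\varphi(y-w_i)/\varphi(y'-w_i)$. After both measures are conditioned on $\{|w_i|\le\epsilon\}$, this density is at least $\exp\{-2\eta(y)-2\eta(y')\}$. It follows that

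$$\|\Pi_y-\Pi_{y'}\|_{TV}\le\max\{a_i(y),a_i(y')\}+2\eta(y)+2\eta(y').\tag{A.5}$$

If the conditioning event has probability zero, (A.5) is trivial.

Take $y=\zeta$ and $y'=\xi_i$. The average over $i$ of $\mathbb Ea_i(\zeta)$ is the left side of (A.4), and that of $\mathbb Ea_i(\xi_i)$ is $v$. Part 1 follows from (A.2)–(A.5).

For Part 2, take $S=S_\tau$. By stochastic monotonicity,

$$\sup_{|y|\le\tau}a_i(y)\le\Pi_\tau(w_i>\epsilon)+\Pi_{-\tau}(w_i<-\epsilon)\le2\int a_i(y)g_\tau(y)\,dy.$$

The function $U=-\log\varphi$ is even and convex, so $\eta(y)=U(|y|+\epsilon)-U(|y|)$ is nondecreasing in $|y|$. Hence $\sup_{|y|\le\tau}\eta(y)\le\bar\eta_S$. Now use (A.2)–(A.5) again. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

Again take $w^0=0$. In the constructions, the coordinates outside $\{1,\dots,M\}$ are zero. Write $\alpha=\alpha(\tau)$. Considering the event $\{w_i\ne0\}$ gives, for every prior,

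$$\Delta(\Pi,S_\tau)\ge\frac1M\sum_{i=1}^M\Big\{\mathbb E\big[\Pi(w_i\ne0\mid X)\,\big|\,|X_i|>\tau\big]-\mathbb E\,\Pi(w_i\ne0\mid X)\Big\}.\tag{A.6}$$

**Proof of Theorem 2, Part 1.** Theorem 1 gives the upper bound. For the lower bound, fix $0<\vartheta<\Psi(\omega)$, so that $\vartheta<1$ and $H(\vartheta)<\omega$. Put $T=M\alpha$ and $m=\lfloor\vartheta T\rfloor$. We have $T\to\infty$ and $\alpha\to0$.

Under $\Pi_1$, choose $m$ of the $M$ coordinates uniformly at random, give them independent values from $g_\tau$, and set the rest to zero. Let

$$\Pi=e^{-K}\delta_0+(1-e^{-K})\Pi_1.$$

With $\Lambda(y)=\alpha\,(g_\tau*\varphi)(y)/\varphi(y)$, the marginal likelihood ratio of $\Pi_1$ is

$$Z=\frac{dP_{\Pi_1}}{dP_0}(X)=\alpha^{-m}\binom Mm^{-1}\sum_{|V|=m}\ \prod_{i\in V}\Lambda(X_i).\tag{A.7}$$

On $S_\tau$ we have $\Lambda=(g_\tau*\varphi)/g_\tau$. By Lemma 2 and Markov's inequality, there are sets $G_\tau\subset S_\tau$ on which $\Lambda\to1$ uniformly, and whose probability tends to one under both $g_\tau$ and $g_\tau*\varphi$.

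Let $\mathcal G=\{i\le M:X_i\in G_\tau\}$. Under $P_0$, $|\mathcal G|=(1+o_P(1))T$. Keep only the sets $V\subset\mathcal G$ in (A.7), and use $\binom Mm\le M^m/m!$. With probability tending to one,

$$Z\ge(1-o(1))^m\prod_{l=0}^{m-1}\frac{|\mathcal G|-l}T=\exp\{-T(H(\vartheta)+o_P(1))\},\tag{A.8}$$

because $\int_0^\vartheta\log(1-x)\,dx=-H(\vartheta)$. Since $K/T\to\omega>H(\vartheta)$, the posterior weight of the atom tends to zero in $P_0$-probability.

Fix $\eta>0$. Let $\mathcal B$ be the event that more than $\eta m$ of the nonzero coordinates lie outside $\mathcal G$. Under the Bayesian joint law with prior $\Pi_1$, the number of such coordinates is binomial, with $m$ trials and a success probability $\chi\to0$. Hence

$$\mathbb E_0\big[Z\,\Pi_1(\mathcal B\mid X)\big]\le2^m\chi^{\eta m}=o(e^{-CT})\quad\text{for every }C.$$

With (A.8), this shows that $\Pi_1(\mathcal B\mid X)\to0$ in $P_0$-probability. Since $\eta$ is arbitrary, the inclusion probabilities $\pi_i=\Pi_1(w_i\ne0\mid X)$ satisfy

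$$\sum_{i\in\mathcal G}\pi_i=(\vartheta+o_P(1))T.$$

In (A.7), exchange $i$ and $l$ in each set $V$ that contains $i$ but not $l$. This gives $\pi_l\ge\pi_i\min\{1,\Lambda(X_l)/\Lambda(X_i)\}$. The $\pi_i$ with $i\in\mathcal G$ are therefore asymptotically equal, and

$$\max_{i\in\mathcal G}\big|\Pi(w_i\ne0\mid X)-\vartheta\big|=o_P(1).$$

Consequently, for each $\eta>0$, the number of indices with $|X_i|>\tau$ and $|\Pi(w_i\ne0\mid X)-\vartheta|>\eta$ is $o_P(T)$. It is bounded by a binomial variable with mean $T$, so its expectation is $o(T)$ by uniform integrability. Thus, for a uniform index $I$,

$$\Pi(w_I\ne0\mid X)\to\vartheta\quad\text{in probability, given }|X_I|>\tau.\tag{A.9}$$

Finally, $M^{-1}\sum_i\Pi(w_i\ne0\mid X)\le m/M\to0$. By (A.6), $\liminf\Delta(\Pi,S_\tau)\ge\vartheta$. Let $\vartheta$ increase to $\Psi(\omega)$. ∎

**Proof of Theorem 2, Part 2.** Take independent coordinates with law $(1-\pi)\delta_0+\pi G$, where $\pi\to0$ as $\tau\to\infty$. Put $\Gamma=(G*\varphi)/\varphi$. The posterior odds of $w_i\ne0$ are $\pi\Gamma(X_i)/(1-\pi)$, and their null expectation is $\pi/(1-\pi)\to0$.

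By (A.6), it suffices to find, for each fixed $b\ge1$, a choice of $\pi$ and $G$ such that

$$\pi\Gamma\ge b\ \text{ on }S_\tau,\qquad D_1:=D\big(\varphi\,\|\,(1-\pi)\varphi+\pi G*\varphi\big)\le C_b\,\alpha.$$

For $\beta=1$, let $G$ have density $g_\tau$. On $S_\tau$ we have $\alpha\Gamma\ge c_1:=e^{-1}\mathbb P(0<\xi_1<1)$. Take $\pi=b\alpha/c_1$. Then $D_1\le-\log(1-\pi)\le2\pi$ for large $\tau$.

For $\beta>1$, the calculation is of the kind used in sparse mixture detection (Donoho and Jin (2004)). Choose $a<1$ so close to one that $(1-a)^\beta<1/2$ and $2(1-a)^{\beta-1}<a^{\beta-1}$. Let $G$ give mass $1/2$ to each of $\pm a\tau$, and put

$$\pi=2b\,\varphi(\tau)/\varphi(\tau-a\tau).$$

Log-concavity gives $\pi\Gamma\ge b$ on $S_\tau$.

With $W=\pi(\Gamma(\xi_1)-1)$, we have $D_1=\mathbb E[W-\log(1+W)]$. The integrand is at most $W^2$ when $W\ge-1/2$, and at most $W$ when $W\ge0$. Also, $\Gamma(y)\le\varphi(|y|-a\tau)/\varphi(y)$. Therefore

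$$D_1\le\pi^2+2\pi^2\int_0^\tau\frac{\varphi(y-a\tau)^2}{\varphi(y)}\,dy+2\pi\,\mathbb P(\xi_1>\tau-a\tau).$$

Recall that $\alpha\asymp\tau^{1-\beta}\varphi(\tau)$. The first term is $o(\alpha)$, by the first condition on $a$. By the second condition, the logarithmic derivative of the integrand is at least $c\tau^{\beta-1}$ on $[0,\tau]$. The second term is thus at most $Cb^2\tau^{1-\beta}\varphi(\tau)$. The third is at most $Cb\,\tau^{1-\beta}\varphi(\tau)$, by the tail estimate at $(1-a)\tau$. ∎

**Proof of Corollary 1.** By (A.6), $\Delta(\Pi,S_\tau)\ge1/2-o(1)$. Theorem 1 then gives

$$\liminf\frac K{M\alpha}\ge H(1/2)=\frac{1-\log2}2.$$

Conversely, if $K/(M\alpha)\to\omega>H(1/2)$, use the prior from Part 1 of Theorem 2 with $1/2<\vartheta<\Psi(\omega)$. Its posterior is sparse and, by (A.9), its rule has threshold at most $\tau$. ∎

### A.4. Proof of Theorem 3

By Jensen's inequality, it suffices to treat $u=1$. Put $\bar R_n=\int_0^1R_n^1(\tilde f,t)\,dt$. We have

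$$n^{-1/2}|\tilde w_{jk}-w_{jk}|\le\int_0^1|\tilde f-f|\,|\psi_{jk}|.$$

Take expectations and suprema, sum over $k$, and use (2.1). For $1\le j<J$, this gives

$$\bar R_n\ge c\,\frac{2^{j/2}}{\sqrt n}\cdot\frac1{2^j}\sum_k\sup_{f\in B(A)}\mathbb E|\tilde w_{jk}-w_{jk}|.\tag{A.10}$$

At a level with $2^j\asymp N$, the ball contains both $0$ and $c'n^{-1/2}\psi_{jk}$, for a fixed $c'>0$. The total variation distance between the two laws of $X$ is a constant below one. The two-point bound and (A.10) therefore give $\bar R_n\ge cN^{-s}$.

Suppose, for a contradiction, that $\bar R_n/\delta_n\to0$ along a subsequence, and work along it. The preceding bound and (4.1) imply that $x_n\to\infty$.

*Step 1: choice of the level.* Put $\ell_n=\delta_n^{1/s}$. Then (4.1) reads

$$x_n=\sqrt n\,\ell_n^{s+1/2},\qquad\alpha(x_n)=K_n\ell_n.\tag{A.11}$$

For a sequence $d_n\to\infty$, choose $j$ with $d_n\le2^j\ell_n<2d_n$, and set

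$$M=2^j,\qquad\tau=\frac A4\sqrt n\,2^{-j(s+1/2)}\asymp x_nd_n^{-(s+1/2)},\qquad\alpha=\alpha(\tau).$$

Let $d_n$ grow so slowly that $\tau\to\infty$ and $\bar R_n=o(d_n^{-s}\delta_n)$. For large $n$ we have $1\le j<J$ and $2\tau\le x_n$. By (A.11),

$$M\alpha\ge d_nK_n\,\alpha(\tau)/\alpha(2\tau).\tag{A.12}$$

In particular, $\kappa=K_n/M=o(\alpha)$.

Put $\epsilon=\tau^{-\beta}$ for (2.4), and $\epsilon=\tau d_n^{-1/(2p)}$ for (2.5). In both cases

$$\epsilon=o(\tau),\qquad\alpha(\tau\pm\epsilon)\sim\alpha,\qquad(2\tau/\epsilon)^p=o(M\alpha).\tag{A.13}$$

The last relation follows from (A.12). For (2.4), it uses the fact that $\alpha(\tau)/\alpha(2\tau)$ grows faster than any power of $\tau$.

*Step 2: an observation beyond $\tau$ is attributed to noise.* Draw $f^0$ from $\mu_n$, let $w^0$ be its scaled coefficients, and put $X=w^0+\xi$. Apply Lemma 1 to level $j$. Since $\|w^0_{j\cdot}\|_p\le2\tau$, (A.13) gives

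$$\mathbb P(|w^0_I|>\epsilon)\le(2\tau/\epsilon)^p/M=o(\alpha).\tag{A.14}$$

By (A.13) and (A.14), the symmetric difference of $\{|X_I|>\tau\}$ and $\{|\xi_I|>\tau\}$ has probability $o(\alpha)$. In particular, $Q(|y|>\tau)\sim\alpha$.

Similarly $Q(|y|>\tau/2)\to0$, and so $P(|y|>\tau/2)\to0$ by Pinsker's inequality. Symmetry of the errors gives

$$\nu(|z|>\tau/2)\le2P(|y|>\tau/2)\to0.$$

Since $\varphi$ is symmetric and unimodal, $\mathbb P(|z+\xi_1|>\tau)\ge\alpha$ for every $z$. The event $F=\{|y|>\tau,\ |z|\le\tau/2\}$ therefore has $P(F)\ge(1-o(1))\alpha$. By (A.1) and $\kappa=o(\alpha)$, also $Q(F)\ge(1-o(1))\alpha$. Subtracting from $Q(|y|>\tau)$ gives

$$Q(|y|>\tau,\ |z|>\tau/2)=o(\alpha).$$

Let $a(x)$ be the posterior probability of $\{|w_I|>\tau/2\}$ when $X_I$ is replaced by $w_I^0+x$. This random function depends on $f^0$, $I$ and the other errors, but not on $\xi_I$. In the last display, replace $\{|X_I|>\tau\}$ by $\{|\xi_I|>\tau\}$ and divide by $\alpha$. We obtain

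$$\mathbb E\,a(\zeta)\to0,\qquad\text{where }\zeta\sim g_\tau\text{ is independent of everything else.}\tag{A.15}$$

*Step 3: a signal of order $\tau$ is missed.* For $|x|\le2\tau$, the function $f=f^0+n^{-1/2}x\psi_{jI}$ belongs to $B(A)$. Under this function, the $I$th observation is $w_I^0+x+\xi_I$, and the others are unchanged.

First suppose that $\varphi$ is of the form (2.5), or (2.4) with $\beta<1$. By Lemma 2 and (A.15), $\mathbb Ea(\zeta+\xi_I)\to0$. This remains true after conditioning on $|\zeta|\le2\tau$, an event whose probability is bounded away from zero. Take $x=\zeta$ under this conditioning. With probability tending to one, $|\tilde w_I|\le\tau/2$, while the true coefficient has modulus at least $\tau-\epsilon$.

Now suppose that $\varphi$ is of the form (2.4) with $\beta\ge1$. Define $a^+(x)$ in the same way as $a(x)$, but for the event $\{w_I>\tau/2\}$. This function is nondecreasing, so $\mathbb Ea^+(\tau)\le2\mathbb Ea(\zeta)\to0$. Take $x=3\tau/4$, and note that $\mathbb P(x+\xi_I\le\tau)\to1$. With probability tending to one, $\tilde w_I\le\tau/2$, while the true coefficient is at least $3\tau/4-\epsilon$.

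In both cases, and for both the draw and the median, the error in the $I$th coefficient exceeds $\tau/5$ with probability tending to one. By (A.10),

$$\bar R_n\ge c\,2^{j/2}\tau/\sqrt n\asymp2^{-js}\asymp d_n^{-s}\delta_n.$$

This contradicts the choice of $d_n$. ∎

### A.5. Proof of Theorem 4

Write $x=x_n\ge x_0$ and $\ell=\delta_n^{1/s}$. By (4.2), $\ell\to0$. Choose $j_1$ with $1/2<2^{j_1+1}\ell\le1$. Since $1/\ell\le CN$, we have $j_1<J$ for large $n$.

Put $\lambda=1$ for (2.4) and $\lambda=\rho-u$ for (2.5). Let $h$ be the Student's $t$ density with $\lambda$ degrees of freedom, so that $h(z)\asymp(1+|z|)^{-1-\lambda}$. Set $w_{jk}=0$ for $j>j_1$. For $j\le j_1$, take independently

$$w_{jk}\sim(1-\pi)\delta_0+\pi x^{-1}h(\cdot/x),\qquad\pi=\alpha(x)/2.$$

By (A.11) and $\pi\le1/2$,

$$\Pi_n(\{0\})=(1-\pi)^{2^{j_1+1}}\ge e^{-2\pi/\ell}=e^{-K_n}.$$

We claim that the posterior of one such coefficient $z$, given its observation $y$, satisfies

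$$\int|z-y|^u\,\Pi_n(dz\mid y)\le Cx^u\qquad\text{for every }y.\tag{A.16}$$

Both error families satisfy $\alpha(vx)\le Cv^{-u-\lambda}\alpha(x)$ for $v\ge1$ and $x\ge x_0$. Unimodality gives $|y|\varphi(y)\le\alpha(|y|/2)$. Restricting the integral below to $|e|\le1$ gives

$$\int\varphi(e)\,h\big((y-e)/x\big)\,de\ge c\,h(y/x).\tag{A.17}$$

The atom at zero contributes at most $(2x)^u$ to (A.16) when $|y|\le2x$. When $|y|>2x$, it contributes at most

$$\frac{|y|^u\varphi(y)}{c\,\pi x^{-1}h(y/x)}\le C|y|^{u-1}\Big(\frac x{|y|}\Big)^{u+\lambda}x\Big(\frac{|y|}x\Big)^{1+\lambda}=Cx^u.$$

By (A.17), the continuous part contributes at most

$$\frac C{h(y/x)}\int|e|^u\varphi(e)\,h\big((y-e)/x\big)\,de.$$

If $|y|\le2x$ or $|e|\le|y|/2$, then $h((y-e)/x)\le Ch(y/x)$. This range gives at most $C\,\mathbb E|\xi|^u<\infty$. In the remaining range, $|e|>|y|/2>x_0$, so $|e|^u\varphi(e)\le C|y|^{-1-\lambda}$. Since $h((y-e)/x)$ integrates to $x$, that range gives at most $Cx^{-\lambda}\le C$. This proves (A.16).

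A posterior median $\tilde z$ satisfies $|\tilde z-y|^u\le2\int|z-y|^u\,\Pi_n(dz\mid y)$. Hence, for both choices of $\tilde w$ and every true value,

$$\big(\mathbb E|\tilde w_{jk}-w_{jk}|^u\big)^{1/u}\le Cx,\qquad j\le j_1.$$

For $f\in B(A)$ we also have $|\theta_{jk}|\le A2^{-j(s+1/2)}$. Minkowski's inequality, (2.1) and (A.11) now give, uniformly in $t$ and $f$,

$$\big(\mathbb E|\tilde f(t)-f(t)|^u\big)^{1/u}\le C\sum_{j\le j_1}\frac{2^{j/2}x}{\sqrt n}+CA\sum_{j>j_1}2^{-js}\le C\ell^s=C\delta_n.\qquad∎$$
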